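# A Square-Root Law for the Width Dependence of Random Interpolating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a ReLU network of width $h$ and fixed depth whose weights are drawn at random, conditioned on fitting the training labels. When the labels come from a narrow teacher, the known guarantees require a number of samples linear in $h$. We show that for Gaussian weights and two-layer teachers with a margin, the correct dependence is $\sqrt h$ up to logarithmic factors, at every depth of the student. The upper bound plants the teacher in the last layers and combines a perturbation bound with a PAC-Bayes argument. It remains sublinear in $h$ for deeper teachers and for uniform or quantized weights. The lower bound gives a teacher of polylogarithmic size on which the random interpolator does no better than chance until it has seen nearly $\sqrt h$ examples.

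## 1 Introduction

An overparametrized network can fit its training set in many ways, and most explanations of why it generalizes appeal to the optimizer. The *volume hypothesis* holds that the optimizer is not needed, because most weight vectors that fit the data already generalize (Valle-Pérez et al., 2019; Chiang et al., 2023). It is a claim about the *random interpolator*, also called guess-and-check, which redraws all the weights until the training error is zero.

Buzaglo et al. (2024) proved that this rule generalizes when the labels come from a narrow teacher network. They treat deep networks with quantized weights, and two-layer networks with continuous weights under a margin condition. Madhow and Wang (2026) obtained a guarantee for deep networks with bounded continuous weights. All of these bounds grow linearly with the width of the student.

Other work suggests that width does not help random interpolators. Peleg and Hein (2024) found experimentally that widening benefits SGD but not guess-and-check, and Pakman et al. (2026) examined numerically how the picture changes with the sample size. Alexander et al. (2025) proved that guess-and-check deteriorates with width in matrix factorization. For a fixed sample and infinite width, the posterior becomes that of a Gaussian process (Hron et al., 2020). None of these results determines how the number of samples must grow with the width of a ReLU network.

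Here we determine this growth for two-layer teachers, and show that it is polynomial but sublinear for deeper ones. For a Gaussian student of width $h$ and any fixed depth $d$, we prove the following.

- Every teacher of depth $k\le d$ with a margin is learned from $\tilde O(h^{1-1/k})$ samples, times a factor that depends on the teacher (Theorem 1). For uniform or quantized weights and $k<d$, the exponent is $1-1/(2k-2)$. Both exponents equal $1/2$ when $k=2$.
- There is a two-layer teacher, with width, norms and inverse margin all polylogarithmic in $h$, for which $\tilde\Omega(\sqrt h)$ samples are needed to reach test error $0.49$ (Theorem 2).

The upper bound builds on the argument of Neyshabur, Bhojanapalli and Srebro (2018). They center a Gaussian posterior at a given network, choose its scale so that the noise stays below the margin, and pay the squared Frobenius norm in KL divergence. We read this argument as a lower bound on the volume of the networks that agree with a teacher. The new step is to let the unshifted random layers carry the input, which costs no divergence, and to plant the teacher in the last $k$ layers at a scale well below the spectral norm of the noise.

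The lower bound shows that no cheaper way of producing the teacher exists. Outside an event of probability $\exp(-\tilde\Omega(\sqrt h))$, a random network is close to a low-degree polynomial. Low-degree approximations of *typical* random networks are known (Daniely et al., 2023), but conditioning on the labels selects exponentially rare networks, so we need a large-deviation version. The idea that a few specialized neurons can be the cheapest route to a feature appears in the heuristic scaling arguments of Rubin et al. (2025).

### 1.1 Preliminaries

Let $\mathcal D$ be a distribution on pairs $(x,y)$, where $x$ is a unit vector and $y\in\{\pm1\}$, and let $S$ consist of $m$ independent draws. We write $\phi$ for the ReLU, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The *student* has depth $d\ge2$, width $h\ge2$ and weights $\mathbf w=(W_1,\dots,W_d)$:
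$$z_0(x)=x,\qquad z_j(x)=\sqrt{2/h}\;\phi(W_jz_{j-1}(x))\in\mathbb R^h,\qquad f_{\mathbf w}(x)=W_dz_{d-1}(x)\in\mathbb R .$$
Its test error is $L_0(f_{\mathbf w})=\mathbb P_{\mathcal D}[yf_{\mathbf w}(x)\le0]$.

**Prior.** Under the prior $P$, the weights are independent with a common symmetric law $\mu$ of variance one. The prior is *Gaussian* if $\mu=\mathcal N(0,1)$ and *bounded* if $\mu$ is supported on some $[-b,b]$. Rescaling a layer does not change the sign of $f_{\mathbf w}$, so the results hold for all choices of layerwise variances. Constants $C,c>0$ depend only on $d$ and $\mu$, and may change from line to line.

**Random interpolator.** Let $V_S=\{\mathbf w: yf_{\mathbf w}(x)>0\text{ for all }(x,y)\in S\}$. The random interpolator is a draw from $P(\cdot\mid V_S)$. It is defined arbitrarily if $P(V_S)=0$.

**Teacher.** A teacher of depth $k\in\{2,\dots,d\}$ and width $p$ is a real-valued network $g(x)=T_k\phi(\cdots\phi(T_1x))$ with $p$ units in each hidden layer. It has margin $\gamma>0$ on $S$ if $yg(x)\ge\gamma$ for all $(x,y)\in S$.

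### 1.2 PAC-Bayes for random interpolators

The following is a single-draw form of the realizable bound of McAllester (1998). It is standard, and we include its short proof in Section 5.

**Lemma 1.** *With probability at least $1-\delta$ over $S$ and the random interpolator $\mathbf w$, every distribution $Q$ with $Q(V_S)\ge\frac12$ satisfies*
$$L_0(f_{\mathbf w})\le\frac{2KL(Q\|P)+\ln(4/\delta)}{m}.$$

The learner never uses $Q$, so we may build it from the teacher.

## 2 Upper Bound

Fix a teacher with $\|T_i\|_2=1$ for all $i$, and put $\omega=\ln(2mh)$. We plant $q$ copies of each of its neurons in the last $k$ layers of the student, with amplitude $A$ in the hidden layers and $A'$ in the output layer. The planted signal then has size
$$a_i=A\big(A\sqrt{2/h}\big)^{i-1}\quad(1\le i<k),\qquad a_k=a_{k-1}A'\sqrt{2/h}$$
in the successive layers. The next lemma, proved in Section 5, compares this signal with the noise.

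**Lemma 2 (Planting).** *Suppose that $p\omega\le h$, $pq\le h$ and $0<A'\le A\le\sqrt{h/2}$. For a bounded prior, suppose also that $k<d$, $q\ge b\sqrt h$, $A'\le\sqrt q/b$ and $\omega\le c\sqrt h$. Then there is a distribution $Q$ with*
$$KL(Q\|P)\le CA^2\sum_{i=1}^k\|T_i\|_F^2$$
*such that, with probability at least $\frac12$ over $\mathbf w\sim Q$, all $m$ sample points satisfy*
$$\Big|\frac{f_{\mathbf w}(x)}{a_k}-g(x)\Big|\le C\sqrt{p\omega}\,\Big(\frac1{\sqrt h}+\frac{\sqrt q}{a_{k-1}}+\frac1{a_k}\Big).\tag{1}$$

**Theorem 1 (Upper Bound).** *With probability at least $1-\delta$ over $S$ and the random interpolator $\mathbf w$, the following holds for every teacher of depth $k$ and width $p$ that has a margin $\gamma$ on $S$. Let*
$$\Lambda=\frac{p\ln(2mh)\prod_{i=1}^k\|T_i\|_2^2}{\gamma^2},\qquad F=\sum_{i=1}^k\frac{\|T_i\|_F^2}{\|T_i\|_2^2}.$$

*(a) For the Gaussian prior, if $h\ge C\Lambda$, then*
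$$L_0(f_{\mathbf w})\le\frac{C\,h^{1-\frac1k}\,\Lambda^{\frac1k}F+\ln(1/\delta)}{m}.$$

*(b) For a bounded prior, if $k<d$ and $h\ge C\Lambda^2$, then*
$$L_0(f_{\mathbf w})\le\frac{C\,h^{1-\frac1{2k-2}}\,\Lambda^{\frac1{k-1}}F+\ln(1/\delta)}{m}.$$

*Proof.* We choose amplitudes just large enough to bring (1) below the margin, and then evaluate the KL term.

By homogeneity we may rescale the teacher and its margin so that $\|T_i\|_2=1$ for all $i$. This leaves $\Lambda$ and $F$ unchanged. Now $\gamma\le1$, so $\Lambda=p\omega/\gamma^2\ge p\omega$. Put $\Gamma=C_0\sqrt\Lambda$ for a large constant $C_0$. If
$$\sqrt h\ge\Gamma,\qquad a_{k-1}\ge\sqrt q\,\Gamma,\qquad a_k\ge\Gamma,\tag{2}$$
then the right side of (1) is at most $3C\gamma/C_0<\gamma$. Hence $Q(V_S)\ge\frac12$, and Lemma 1 gives $mL_0(f_{\mathbf w})\le CA^2F+\ln(4/\delta)$.

For (a), take
$$q=1,\qquad A'=A,\qquad A^2=(h/2)^{1-\frac1k}\,\Gamma^{\frac2k}.$$
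The assumption on $h$ gives $\Gamma^2\le h/2$. Thus $A^2\le h/2$ and $a_{k-1}\ge a_k=\Gamma$, so Lemma 2 applies and (2) holds.

For (b), take
$$q=\lceil b\sqrt h\rceil,\qquad A'=\sqrt q/b,\qquad A^2=(h/2)^{\frac{k-2}{k-1}}(q\Gamma^2)^{\frac1{k-1}}.$$
The assumption on $h$ gives $q\Gamma^2\le h/2$ and $\omega\le c\sqrt h$. Since $b\ge1$, we get $A'^2\le q\le A^2\le h/2$ and $pq\le h$, so Lemma 2 applies. Moreover $a_{k-1}=\sqrt q\,\Gamma$ and $a_k=q\Gamma\sqrt{2/h}/b\ge\Gamma$, so (2) holds.

Substituting the two values of $A^2$ proves the theorem. ∎

## 3 Lower Bound

In this section the prior is Gaussian and the task is parity:
$$\xi\text{ uniform on }\{\pm1\}^n,\qquad x=\frac{(1,\xi)}{\sqrt{n+1}},\qquad y=\xi_1\cdots\xi_n.$$
This task has a narrow two-layer teacher. Both the constant $1$ and the number $t$ of negative coordinates of $\xi$ are linear functions of $x$, and
$$y=\phi(1)-2\phi(t)+4\sum_{j=1}^{n-1}(-1)^{j+1}\phi(t-j).$$
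Here $p=n+1$, $\gamma=1$, $\|T_1\|_2\le Cn^2$ and $\|T_2\|_2\le C\sqrt n$, and $T_1$ has rank two. So $F\le 3$, and for $h\ge Cn^6\ln(2mh)$, Theorem 1 gives
$$L_0(f_{\mathbf w})\le\frac{Cn^3\sqrt{h\ln(2mh)}+\ln(1/\delta)}{m}.\tag{3}$$

To show that the factor $\sqrt h$ is necessary we use two lemmas, both proved in Section 5. We regard functions of $x$ as functions on the cube, with the $L^2$ norm $\|\cdot\|$ of the uniform measure. Let $\Pi_\ell$ be the orthogonal projection onto the span of the monomials $\chi_I=\prod_{i\in I}\xi_i$ with $|I|>\ell$.

**Lemma 3 (High Degrees Are Expensive).** *Let $C\ln h\le n\le h^{1/4}$, $n\le M\le\sqrt h$ and $\ell\ge d\lceil\log_2h\rceil$. With probability at least $1-Ce^{-M}$ over $\mathbf w\sim P$,*
$$\|\Pi_\ell f_{\mathbf w}\|^2\le C\Big(\frac1\ell+\frac{M^2\ln h}{h}\Big).$$

Call unit vectors *separated* if their pairwise inner products lie in $[-\frac12,\frac12]$. For $n\ge C\ln h$, any fixed input $x$ and a random input $x'$, Hoeffding's inequality gives
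$$\mathbb P_{x'}\big[|\langle x,x'\rangle|>\tfrac12\big]\le2e^{-n/32}\le h^{-3}.\tag{4}$$

**Lemma 4 (Non-Degeneracy).** *Let $h\ge C$ and $\lambda=c/\ln^3h$, and let $x_1,\dots,x_N$ be separated, with $N\le h$. With probability at least $1-CN\exp\big(-ch/(N\ln^4h)\big)$, the Gram matrix $G$ of $z_{d-1}(x_1),\dots,z_{d-1}(x_N)$ satisfies $G\succeq\lambda I$ and has diagonal entries at most $2$.*

We also use a theorem of Aspnes et al. (1994): a real polynomial $u$ of degree at most $\ell<n$ fails to have the sign of parity on at least $\sum_{i\le(n-\ell-1)/2}\binom ni$ points of the cube. Hence, for $\ell\ge1$,
$$\mathbb P[yu(\xi)>0]\le\tfrac12+C\ell/\sqrt n.\tag{5}$$

**Theorem 2 (Lower Bound).** *Let $\varepsilon\in(0,\frac12)$ and $C\varepsilon^{-8}\ln^6h\le n\le h^{1/4}$. If*
$$m\le\frac{c\,\varepsilon^{3/2}\sqrt h}{\ln^3h},$$
*then with probability at least $1-1/h$ over $S$ and the random interpolator, $L_0(f_{\mathbf w})>\frac12-\varepsilon$.*

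*Proof.* We show that the networks with a nontrivial advantage have much less prior mass than $V_S$. Put
$$\eta=\frac\varepsilon8,\qquad M=\frac{c_1\varepsilon^{3/2}\sqrt h}{\ln^2h},\qquad N=\Big\lceil\frac M\eta\Big\rceil,\qquad\tau=e^{-2}\eta\sqrt\lambda,\qquad\ell=\lfloor c_1\varepsilon\sqrt n\rfloor.$$
We first choose $c_1$ small and then choose the constant $C$ of the statement large. The hypothesis on $n$ then forces $h$ to be large, and gives $n\le h^{1/4}\le M\le N\le\sqrt h$. Also $h/(N\ln^4h)\ge M/(16c_1^2)$, so Lemma 4 fails with probability at most $e^{-M}$ on any set of at most $N$ separated points.

*Step 1: the output is rarely small.* Fix $N$ separated points and condition on hidden layers for which $G\succeq\lambda I$. The outputs have law $\mathcal N(0,G)$, which is the law of a $\mathcal N(0,\lambda I)$ vector plus an independent vector. Given the latter, the outputs are independent, and each lies in $[-\tau,\tau]$ with probability at most $\tau/\sqrt\lambda$. With $j=\lceil\eta N\rceil$, the probability that at least $j$ of them do so is at most
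$$\binom Nj\Big(\frac\tau{\sqrt\lambda}\Big)^j\le\Big(\frac{e\tau}{\eta\sqrt\lambda}\Big)^j\le e^{-M}.$$
Without the conditioning, this probability is at most $2e^{-M}$.

Let $\mathcal B$ be the set of $\mathbf w$ with $\mathbb P_x[|f_{\mathbf w}(x)|\le\tau]\ge2\eta$. Fix $\mathbf w\in\mathcal B$ and draw $N$ independent inputs. By (4) and the Chernoff bound, with probability at least $\frac12$ they are separated and at least $\eta N$ of their outputs lie in $[-\tau,\tau]$. Fubini's theorem therefore gives $P(\mathcal B)\le4e^{-M}$.

*Step 2: good networks are rare.* By our choice of constants, $\ell$ is at least a large multiple of $\varepsilon^{-3}\ln^3h$. So Lemma 3 applies, and outside an event of probability $Ce^{-M}$,
$$\mathbb P_x\big[|\Pi_\ell f_{\mathbf w}(x)|>\tau\big]\le\frac{\|\Pi_\ell f_{\mathbf w}\|^2}{\tau^2}\le\frac{C\ln^3h}{\varepsilon^2}\Big(\frac1\ell+\frac{c_1^2\varepsilon^3}{\ln^3h}\Big)\le\eta.$$
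Let $u=f_{\mathbf w}-\Pi_\ell f_{\mathbf w}$, a polynomial of degree at most $\ell$. By (5), $\mathbb P[yu>0]\le\frac12+\eta$. At any point with $yf_{\mathbf w}>0$, at least one of $yu>0$, $|f_{\mathbf w}|\le\tau$ and $|\Pi_\ell f_{\mathbf w}|>\tau$ holds. If also $\mathbf w\notin\mathcal B$, the accuracy is thus at most $\frac12+4\eta$. Hence
$$P\big[L_0(f_{\mathbf w})\le\tfrac12-\varepsilon\big]\le Ce^{-M}.\tag{6}$$

*Step 3: memorizing is cheaper.* Let $m\le M/(2\ln h)$. By (4), the sample is separated with probability at least $1-h^{-2}$. In that case, with probability at least $\frac12$ over the hidden layers, its Gram matrix satisfies the conclusion of Lemma 4, and then $\det G\le2^m$ by Hadamard's inequality. The density of $\mathcal N(0,G)$ is therefore everywhere at least $(\lambda/2)^{m/2}$ times that of $\mathcal N(0,\lambda I)$. The latter gives mass $2^{-m}$ to each orthant, so
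$$P(V_S)\ge\tfrac12(\lambda/8)^{m/2}\ge h^{-m}\ge e^{-M/2}.$$
Dividing (6) by this bound, the random interpolator has error at most $\frac12-\varepsilon$ with probability at most $Ce^{-M/2}\le1/(2h)$. ∎

Taking $\varepsilon=0.01$ in Theorem 2 and $\delta=1/h$ in (3) locates the transition.

**Corollary.** *Fix $d\ge2$. For all large $h$, there is $n=\Theta(\ln^6h)$ for which the following holds on the parity task. With probability at least $1-1/h$, the random interpolator has test error above $0.49$ if $m\le c\sqrt h/\ln^3h$, and below $0.01$ if $m=\lceil C\sqrt h\ln^{19}h\rceil$.*

## 4 Comparison to Earlier Bounds

In this section we treat the depth as a constant and ignore logarithmic factors.

The bound of Madhow and Wang (2026) is $\tilde O(ph/m)$ in our notation, and those of Buzaglo et al. (2024) are also linear in $h$. For $k=d$ and input dimension at most $h$, inserting the posterior of Neyshabur et al. (2018) into Lemma 1 gives
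$$\tilde O\Big(\frac{hF\prod_i\|T_i\|_2^2}{\gamma^2m}\Big),$$
which is again linear. For a fixed teacher and margin, Theorem 1 improves on these by a power of $h$, and by $\sqrt h$ for two-layer teachers. It has no dependence on the input dimension.

The earlier bounds remain preferable in some regimes. Theorem 1 concerns students without hidden biases, it depends polynomially on the inverse margin, and its constants are exponential in $d$. Part (b) also needs a student that is deeper than the teacher.

Theorem 2 separates volume from norm as sources of inductive bias. The parity teacher embeds in the student with a product of Frobenius norms polynomial in $n$, by passing $\phi(g)$ and $\phi(-g)$ through the spare layers. Here we absorb the factors $\sqrt{2/h}$ into the weights. By the size-independent bound of Golowich et al. (2018), the student of least norm with margin one therefore learns parity from $\mathrm{poly}(n)$ samples at every width $h>n$. In the setting of the Corollary, this is $\mathrm{polylog}(h)$ samples, against $\tilde\Theta(\sqrt h)$ for the random interpolator on the same architecture. This comparison is with norm minimization, and we make no claim about gradient descent on this task.

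Parity also has a narrow teacher of every depth $k\ge2$. So for the Gaussian prior, the worst-case exponent of $h$ for depth-$k$ teachers lies between $1/2$ and $1-1/k$. We do not determine it for $k\ge3$, and we do not prove a lower bound for bounded priors.

## 5 Proofs of the Lemmas

We use Hoeffding's and Bernstein's inequalities and Gaussian concentration in their usual forms (Vershynin, 2018). We also use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$. Then
$$\mathbb P[\lambda_{\max}(Y)\ge t]\le D\,2^{-t/R}\quad\text{for }t\ge6\lambda_{\max}(\mathbb EY),\tag{7}$$
$$\mathbb P\big[\lambda_{\min}(Y)\le\tfrac12\lambda_{\min}(\mathbb EY)\big]\le D\exp\big(-\lambda_{\min}(\mathbb EY)/(8R)\big).\tag{8}$$

**Proof of Lemma 1.** Exchanging the expectations,
$$\mathbb E_S\,\mathbb E_{\mathbf w\sim P(\cdot|V_S)}\big[P(V_S)e^{mL_0(f_{\mathbf w})}\big]=\mathbb E_{\mathbf w\sim P}\big[(1-L_0(f_{\mathbf w}))^me^{mL_0(f_{\mathbf w})}\big]\le1.$$
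By Markov's inequality, $mL_0(f_{\mathbf w})\le\ln(1/P(V_S))+\ln(1/\delta)$ with probability at least $1-\delta$. The data processing inequality for the event $V_S$ gives $KL(Q\|P)\ge Q(V_S)\ln(1/P(V_S))-\ln2$. Combining the two proves the lemma. ∎

**Proof of Lemma 2.** Let $s=d-k$. Under $Q$, the first $s$ layers are drawn from the prior. We read the teacher's first layer out of them with the matrices
$$R_0=T_1^\top,\qquad R_j=\sqrt{2/h}\;W_jR_{j-1}\quad(1\le j\le s).$$
This uses the fact that a random ReLU layer is approximately inverted by its transpose (Arora et al., 2015). Let $\mathcal E$ be the event that $\|R_s\|_F\le C\|T_1\|_F$ and, if $s\ge1$, that all entries of $R_s$ have magnitude at most $C\sqrt{\omega/h}$.

Choose $p$ disjoint sets of $q$ coordinates in $\mathbb R^h$, and let $\Pi$ be the coordinate projection onto their union. Let the columns of $J\in\mathbb R^{h\times p}$ be their indicator vectors divided by $\sqrt q$. Then $J^\top J=I$, $\Pi J=J$ and $\phi(Jv)=J\phi(v)$. On $\mathcal E$, define
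$$\Delta_1=AJR_s^\top,\qquad\Delta_i=AJT_iJ^\top\quad(1<i<k),\qquad\Delta_k=A'T_kJ^\top,$$
and off $\mathcal E$ set all $\Delta_i=0$. Given the first $s$ layers, $Q$ draws the remaining weights independently. An entry of $W_{s+i}$ has law $\mu_t$, where $t$ is the corresponding entry of $\Delta_i$.

For the Gaussian prior, $\mu_t=\mathcal N(t,1)$. For a bounded prior, $\mu_t(du)=(1+tu)\,\mu(du)$. This is a probability measure when $|t|\le1/b$. That condition holds by the hypotheses, since the entries of the three kinds of shift are at most $C\sqrt{\omega/q}$, $A/q$ and $A'/\sqrt q$ in magnitude. In both cases $\mu_t$ has mean $t$ and $KL(\mu_t\|\mu)\le t^2$; in the bounded case, $t^2$ is the $\chi^2$ divergence. The chain rule gives
$$KL(Q\|P)\le\mathbb E\sum_i\|\Delta_i\|_F^2\le CA^2\sum_i\|T_i\|_F^2.$$

Put $U_i=W_{s+i}-\Delta_i$. Let $U$ be any of $W_1,\dots,W_s,U_1,\dots,U_k$. Given the earlier layers, its entries are independent, centered and $C$-subgaussian. For vectors $v,z$ determined by the earlier layers, consider the inequalities
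$$|Uz|_\infty\le C\sqrt\omega\,|z|,\qquad|Uz|\le C\sqrt h\,|z|,\tag{9}$$
$$\Big|\tfrac2h\langle W_jv,\phi(W_jz)\rangle-\langle v,z\rangle\Big|\le C\sqrt{\omega/h}\;|v||z|\qquad(j\le s).\tag{10}$$
Since $\omega\le h$, each fails with probability at most $1/(20dmh)$ when $C$ is large. For (10) we use Bernstein's inequality, together with the identity $\mathbb E[\langle r,v\rangle\phi(\langle r,z\rangle)]=\frac12\langle v,z\rangle$ for a row $r$, which follows from the symmetry of $\mu$.

In each layer, apply (9) to the activations of the $m$ sample points. In the first $s$ layers, also apply (9) to the columns of $R_{j-1}$, and (10) to every pair consisting of a column and an activation. With probability at least $\frac12$, all these inequalities hold. Then $\mathcal E$ holds and $|z_j|\le C$ for $j\le s$. The columns of $R_0$ have norm at most one, so summing (10) over the layers gives
$$|R_s^\top z_s-T_1x|\le C\sqrt{p\omega/h}.$$
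In particular $|\Delta_1z_s|\le CA$. Since $\|\Delta_i\|_2\le A\le\sqrt{h/2}$ for $i\ge2$, (9) now gives $|z_j|\le C$ in every layer.

Let $u_i=W_{s+i}z_{s+i-1}$, and let $g_i$ be the teacher's pre-activation in layer $i$. Define $e_i=|\Pi u_i/a_i-Jg_i|$ for $i<k$, and let $e_k$ be the left side of (1). By the last display and (9),
$$e_1\le C\sqrt{p\omega/h}+C\sqrt{pq\omega}/a_1.$$
For $1<i<k$ we have
$$\frac{\Pi u_i}{a_i}=JT_iJ^\top\phi\Big(\frac{\Pi u_{i-1}}{a_{i-1}}\Big)+\frac{\Pi U_iz_{s+i-1}}{a_i},\qquad Jg_i=JT_iJ^\top\phi(Jg_{i-1}).$$
Since $\phi$ and $JT_iJ^\top$ are $1$-Lipschitz, $e_i\le e_{i-1}+C\sqrt{pq\omega}/a_i$. The output layer has a single coordinate, and the same calculation gives $e_k\le e_{k-1}+C\sqrt\omega/a_k$. As $a_1\ge\dots\ge a_{k-1}$, summing these bounds proves (1). ∎

The remaining two proofs use the arc-cosine kernel (Cho and Saul, 2009; Daniely et al., 2016). Let $K_j(x,x')=\langle z_j(x),z_j(x')\rangle$. Its conditional mean given the earlier layers is
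$$\bar K_j(x,x')=\Psi\big(K_{j-1}(x,x),K_{j-1}(x',x'),K_{j-1}(x,x')\big),$$
where
$$\Psi(v,v',t)=\sqrt{vv'}\;\kappa\Big(\frac t{\sqrt{vv'}}\Big),\qquad\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}\pi.$$
We have $\kappa(0)=1/\pi$, $\kappa(1)=1$ and $\kappa'(t)=\frac12+\frac1\pi\arcsin t$. Let $\mathcal A$ be the class of power series whose coefficients are nonnegative and sum to one. It is closed under composition, and it contains $\kappa$, $\kappa'$ and $1-\sqrt{1-t^2}$.

We also need a tail bound. Let $\zeta$ be a centered Gaussian process on a finite set, with variances at most $2$, and let $Z$ be the average of $2\zeta(x)^2$ over the set. Jensen's inequality gives $\mathbb Ee^{Z/16}\le\sqrt2$. So, with $B=64\ln h$,
$$\mathbb E\big[e^{Z/32}\mathbf 1_{Z>B}\big]\le\sqrt2\,h^{-2}.\tag{11}$$

**Proof of Lemma 3.** The hypotheses force $h$ to be large. Write $\rho=\langle x,x'\rangle$, let $\kappa_j$ be the $j$-fold iterate of $\kappa$, and put $r=\lceil\log_2h\rceil$. We view kernels as integral operators on $L^2$ of the cube, and track
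$$\theta_j=\big\|\Pi_{(j+1)r}K_j\Pi_{(j+1)r}\big\|_2 .$$
Since $K_0=\rho$ has degree one, $\theta_0=0$. The entries of $K_j$ can deviate from their limits by order $\sqrt{M/h}$. The point of the proof is that $\theta_j$ is only of order $M/h$, up to a logarithm.

*Step 1: entries.* Suppose that the diagonal of $K_{j-1}$ lies in $[\frac12,2]$. Given the earlier layers, $K_j(x,x')$ is an average of $h$ independent $C$-subexponential variables. Bernstein's inequality and a union bound over the $4^n\le4^M$ pairs give $\max|K_j-\bar K_j|\le C\sqrt{M/h}$, except with probability $e^{-M}$. The function $\Psi$ is Lipschitz on the set where $v,v'\in[\frac12,2]$ and $t^2\le vv'$. By induction on $j$, outside an event of probability $de^{-M}$,
$$\max_{x,x'}|K_j(x,x')-\kappa_j(\rho)|\le C\sqrt{M/h}\le Ch^{-1/4}\qquad(0\le j<d).\tag{12}$$
In particular, the diagonal does stay in $[\frac12,2]$.

*Step 2: the conditional mean.* Assume (12) for layer $j-1$, and write $K=K_{j-1}$. If $|\rho|\le\frac12$, then $t=\kappa_{j-1}(\rho)$ satisfies $|t|\le1-c$. So $\Psi$ has bounded second derivatives on a neighborhood of $(1,1,t)$ of constant radius. Since $\Psi$ is homogeneous of degree one, its first-order Taylor polynomial at that point has no constant term. Thus
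$$\bar K_j(x,x')=\alpha(\rho)\big(K(x,x)+K(x',x')\big)+\beta(\rho)K(x,x')+O(M/h),$$
where $\alpha=\sqrt{1-\kappa_{j-1}^2}\,/(2\pi)$ and $\beta=\kappa'\circ\kappa_{j-1}$.

Both $\beta$ and $1-2\pi\alpha$ belong to $\mathcal A$. Hence the Taylor polynomials $\alpha_r,\beta_r$ of degree $r$ are bounded by $1$ on $[-1,1]$, and are within $2^{-r}\le1/h$ of $\alpha,\beta$ on $[-\frac12,\frac12]$. Define the symmetric kernel $E$ on all pairs by
$$\bar K_j(x,x')=\alpha_r(\rho)\big(K(x,x)+K(x',x')\big)+\beta_r(\rho)K(x,x')+E(x,x').$$
Let $u$ be a unit vector in the range of $\Pi_{(j+1)r}$. We bound the contributions of the three terms to $\langle u,\bar K_ju\rangle$.

- The kernel $\alpha_r(\rho)K(x,x)$ has degree at most $r$ in $x'$, and $\alpha_r(\rho)K(x',x')$ has degree at most $r$ in $x$. Both contribute zero.
- For $i\le r$, the power $\rho^i$ is a convex combination of products $\chi_I(\xi)\chi_I(\xi')$ with $|I|\le r$. Each $\chi_Iu$ is a unit vector in the range of $\Pi_{jr}$, so $\langle\chi_Iu,K\chi_Iu\rangle\le\theta_{j-1}$. The coefficients of $\beta_r$ are nonnegative with sum at most one, so the second term contributes at most $\theta_{j-1}$.
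- We have $|E|\le CM/h$ when $|\rho|\le\frac12$, and $|E|\le C$ always. By the Schur test and (4), $\|E\|_2\le\max_x\mathbb E_{x'}|E(x,x')|\le CM/h$.

Since $\bar K_j$ is positive semidefinite, it follows that
$$\bar\theta_j:=\big\|\Pi_{(j+1)r}\bar K_j\Pi_{(j+1)r}\big\|_2\le\theta_{j-1}+CM/h.$$

*Step 3: fluctuations.* Continue to condition on the earlier layers. Let $\zeta_i(x)$ be the pre-activation of neuron $i$ in layer $j$, and put $X_i=\sqrt2\,\Pi_{(j+1)r}\phi(\zeta_i)$. The $X_i$ are independent, and
$$h\theta_j=\Big\|\sum_{i=1}^hX_i\otimes X_i\Big\|_2,\qquad\|\mathbb E\,X_i\otimes X_i\|_2=\bar\theta_j,\qquad\|X_i\|^2\le Z_i:=2\|\zeta_i\|^2.$$
Split the sum according to whether $Z_i\le B$. By (7) in dimension $2^n$, the terms with $Z_i\le B$ have a sum of norm at most $6h\bar\theta_j+3BM$, except with probability $2^{n-3M}\le e^{-M}$. The other terms have a sum of norm at most $\sum_iZ_i\mathbf 1_{Z_i>B}$. By (11),
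$$\mathbb E\exp\Big(\tfrac1{32}\sum_iZ_i\mathbf 1_{Z_i>B}\Big)\le(1+1/h)^h\le e,$$
so this sum is at most $32(M+1)$, except with probability $e^{-M}$. Hence $\theta_j\le6\theta_{j-1}+CM\ln h/h$. Iterating over the layers, outside an event of probability $Ce^{-M}$ we have both (12) and
$$\theta_{d-1}\le CM\ln h/h.$$

*Step 4: the output.* If $x,x'$ are neighbors in the cube, then $\rho=1-2/(n+1)$. Since $\kappa(t)\ge t$ and $n\le h^{1/4}$, (12) gives $|z_{d-1}(x)-z_{d-1}(x')|^2\le C/n$. Write $\xi^{(i)}$ for $\xi$ with bit $i$ flipped. The Fourier coefficients of $z=z_{d-1}$ then satisfy
$$\sum_I|I|\,|\hat z(I)|^2=\frac14\sum_{i=1}^n\mathbb E\,|z(\xi)-z(\xi^{(i)})|^2\le C.$$
Therefore $\mathbb E_{W_d}\|\Pi_\ell f_{\mathbf w}\|^2=\sum_{|I|>\ell}|\hat z(I)|^2\le C/\ell$.

The map $W_d\mapsto\|\Pi_\ell f_{\mathbf w}\|$ has Lipschitz constant $\|\Pi_\ell K_{d-1}\Pi_\ell\|_2^{1/2}$. This is at most $\theta_{d-1}^{1/2}$, because $\ell\ge dr$. By Gaussian concentration, $\|\Pi_\ell f_{\mathbf w}\|\le\sqrt{C/\ell}+\sqrt{2M\theta_{d-1}}$, except with probability $e^{-M}$. Squaring proves the lemma. ∎

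**Proof of Lemma 4.** We follow the usual argument for least eigenvalues of random features (Oymak and Soltanolkotabi, 2020), keeping track of the failure probability. Let $G_j$ and $\bar G_j$ be the restrictions of $K_j$ and $\bar K_j$ to the $N$ points.

Each layer multiplies a diagonal entry by an average of $h$ independent subexponential variables of mean one. This average exceeds $2^{1/d}$ with probability at most $e^{-ch}$. So all diagonal entries are at most $2$, except with probability $dNe^{-ch}$.

Let $r$ be the least even integer with $2^r\ge2h$. The entrywise power $G_0^{\circ r}$ has unit diagonal, and its off-diagonal row sums are at most $N2^{-r}\le\frac12$. Hence $G_0^{\circ r}\succeq I/2$. Since $\kappa''(t)=1/(\pi\sqrt{1-t^2})$, the coefficient of $t^r$ in $\kappa$ is at least $1/(\pi r^3)$. Entrywise powers of a positive semidefinite matrix are positive semidefinite, so $\bar G_1\succeq I/(2\pi r^3)$. For $j\ge2$, keeping only the linear term of $\kappa$ gives $\bar G_j\succeq G_{j-1}/2$ in the same way.

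Now condition on earlier layers for which the diagonal of $G_{j-1}$ is at most $2$ and $\bar G_j\succeq\bar\lambda I$, where $\bar\lambda\ge c/\ln^3h$. Write $G_j=\frac2h\sum_i\phi(\zeta_i)\phi(\zeta_i)^\top$ with independent $\zeta_i\sim\mathcal N(0,G_{j-1})$. Discard the terms with $2|\zeta_i|^2/N>B$, which can only decrease $G_j$. By (11) and $Z\le32e^{Z/32}$, this changes the mean by at most $46N/h^2\le\bar\lambda/2$ in spectral norm. Each remaining term has norm at most $BN/h$. By (8), $G_j\succeq(\bar\lambda/4)I$, except with probability $N\exp(-\bar\lambda h/(16BN))$.

Applying this to each layer in turn gives $G_{d-1}\succeq8^{-d}I/(2\pi r^3)$ with the stated probability. ∎

## 6 Conclusion

We showed that a Gaussian random interpolator of width $h$ learns narrow two-layer teachers from $\tilde\Theta(\sqrt h)$ samples in the worst case, at every fixed depth. Volume thus favors narrow teachers more strongly than the linear bounds suggested, but its effect weakens polynomially as the network widens, unlike that of a norm constraint. The upper bound suggests that teachers of depth three, four and beyond may become learnable at the successive scales $h^{2/3}$, $h^{3/4}$ and so on. Whether these later thresholds are sharp remains open.

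## References

- Y. Alexander, Y. Slutzky, Y. Ran-Milo and N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. NeurIPS, 2025.
- S. Arora, Y. Liang and T. Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv preprint, 2015.
- J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. Combinatorica, 1994.
- G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro and D. Soudry. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. ICML, 2024.
- P. Chiang, R. Ni, D. Miller, A. Bansal, J. Geiping, M. Goldblum and T. Goldstein. Loss landscapes are all you need. ICLR, 2023.
- Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
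- A. Daniely, N. Srebro and G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- J. Hron, Y. Bahri, R. Novak, J. Pennington and J. Sohl-Dickstein. Exact posterior distributions of wide Bayesian neural networks. arXiv preprint, 2020.
- S. Madhow and Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.
- D. McAllester. Some PAC-Bayesian theorems. COLT, 1998.
- B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization. IEEE Journal on Selected Areas in Information Theory, 2020.
- A. Pakman, L. Kreimer and Y. Berchenko. Revisiting the volume hypothesis. arXiv:2606.31282, 2026.
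- A. Peleg and M. Hein. Bias of stochastic gradient descent or the architecture: Disentangling the effects of overparameterization of neural networks. ICML, 2024.
- N. Rubin, O. Davidovich and Z. Ringel. Mitigating the curse of detail: Scaling arguments for feature learning and sample complexity. arXiv preprint, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- G. Valle-Pérez, C. Camargo and A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. ICLR, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
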